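# Minimax Density Ratio Estimation with the Fredholm Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a density ratio $q/p$ from $n$ points drawn from $p$ and $m$ points drawn from $q$, in the setting of Que and Belkin. The density $p$ is bounded above, the ratio lies in a Sobolev space $W_2^s$, and the loss is the squared $L_{2,p}$ distance. The ratio may be unbounded, and $p$ may be rough, vanishing or heavy-tailed.

We determine the minimax risk up to constants for every $s>0$ and all $n,m$. On a compact $d$-dimensional sub-manifold it is $n^{-2s/(2s+d)}+m^{-2s/(2s+d)}$. On $\mathbb R^d$ there is an additional term $m^{-2/3}$, so the two samples are not equally informative.

The Fredholm Inverse Regularized Estimator (FIRE) attains both rates, with one Gaussian kernel on manifolds and with a finite sum of Gaussian kernels on $\mathbb R^d$. A hold-out rule achieves the same rates without knowledge of $s$.

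## 1. Introduction

An average with respect to a density $q$ can be computed from a sample of another density $p$ once the ratio $r=q/p$ is known. Importance sampling and many corrections for covariate shift rest on this fact. Often $r$ must itself be estimated, from $n$ points drawn from $p$ and $m$ points drawn from $q$.

Que and Belkin [1] treated $r$ as the solution of the Fredholm equation
$$\int k(x,y)\,r(y)\,p(y)\,dy=\int k(x,y)\,q(y)\,dy. \tag{1}$$
Their estimator, FIRE, applies Tikhonov regularization to the empirical form of (1). Their main theorem bounds its error for a Gaussian kernel. For $m=n$ it gives a squared error of order $n^{-s/(3.5s+d)}$ on $\mathbb R^d$, where $s$ is the Sobolev order of $r$. On a compact manifold, with $s=2$, it gives $n^{-2/(7+d)}$.

Their setting asks very little of $p$: there is no uniform lower bound and no tail condition. For $s\le d/2$ the ratio need not be bounded. The faster rates proved since then require more (Section 2). In this paper we find the best possible rates without such additions.

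The argument starts from the identity
$$\frac{\sigma^2}{\sigma^3+\mu^3}=\frac13\sum_{\omega^3=1}\frac1{\sigma+\omega\mu}. \tag{2}$$
The left side is the spectral filter of FIRE. Thus FIRE is an average of three ridge estimators with complex parameters, and each of them changes by a rank-one formula when a sample point is added. This leads to a sampling error of order
$$\frac1n\int r^2\,d\nu+\frac1m\int r\,d\nu,$$
where the measure $\nu$ describes how the degrees of freedom of the estimator are spread over the domain. We bound $\nu$ cube by cube. A Sobolev norm controls $\int r^2dx$, but on $\mathbb R^d$ it does not control $\int r\,dx$. This is the source of the asymmetry between the samples.

**Remark: scope.** We treat the two-sample problem, called Type I in [1], which is the subject of the main theorem there. We do not treat the Type II problem, in which values of $q$ are given.

The contributions of the paper are the following.

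1. For the Gaussian estimator of [1], changing only its two parameters, we improve the exponent on $\mathbb R^d$ from $\frac{s}{3.5s+d}$ to $\frac{2s}{3s+d}$. On manifolds we obtain $\frac{2s}{2s+d}$ for all $s>0$; at $s=2$ this replaces $\frac2{7+d}$ by $\frac4{4+d}$. The risk bounds have no logarithmic factors.
2. We prove that the manifold rate is minimax. On $\mathbb R^d$ we show that the minimax rate is
$$n^{-\frac{2s}{2s+d}}+m^{-\frac{2s}{2s+d}}+m^{-\frac23},$$
and that FIRE with a sum of Gaussian kernels attains it.
3. We show that a single bandwidth $t\le1$ cannot attain this rate on $\mathbb R^d$, even if $p$ is known.
4. We give a data-driven choice of parameters that keeps the minimax rates, also for unbounded ratios.

## 2. Related work

For bounded ratios on compact domains the exponent $\frac{2s}{2s+d}$ is classical. Entropy methods were developed by Nguyen, Wainwright and Jordan [2] and by Kanamori, Suzuki and Sugiyama [3]. The kernel least-squares bound of [3] comes arbitrarily close to this exponent for Sobolev spaces with $s>d/2$. General spectral regularization of (1) is analyzed in [4], and adaptive parameter choice in [5]. These kernel results assume a well-specified model. The bounds in [4] use the supremum of the function $\ell$ defined below, whereas we use its integrals against $r^2p$ and $rp$.

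The closest sharp result we know is due to Holzmann and Meister [6]. Their local polynomial estimator attains $\min(n,m)^{-2s/(2s+d)}$ without logarithms for bounded Hölder ratios, pointwise and on compact sets where $p$ satisfies a local lower bound. They obtain a matching lower bound by fixing each density in turn. The first half of our lower bound uses the same device.

Unbounded ratios have been studied in two recent papers. Xu, Yu and Huang [7] obtain the classical exponent up to logarithms for locally Hölder ratios, assuming that both $x$ and $r(x)$ are sub-exponential under $p$. Liu, Fan, Shi and Guo [8] work on a compact space, with a moment condition on $r$ and a source condition on a bounded transform of $r$. Their exponent loses an amount that depends on the order of the moment. None of these results gives the minimax risk in the setting of [1]. To our knowledge the term $m^{-2/3}$ is new, although tail regimes are well known in ordinary density estimation [9, 10].

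Several of our tools have precedents. Mourtada and Rosasco [11] analyze ridge regression by exchangeability and rank-one updates. Rank-one updates of complex resolvents are used for spectral regression estimators in [12]. The total mass of $\nu$ is the effective dimension of [13], and bounding it by low-rank approximation is standard (see [14]). Lei, Shi and Yuan [15] prove Gaussian approximation of arbitrary order on manifolds, with error $t^{s/2}$ for a kernel of variance $t$. We need the smaller error $(t/\log(1/t))^{s/2}$ and use a different construction. On $\mathbb R^d$ a logarithmic gain of this kind already appears in [1].

## 3. Settings and Algorithms

### 3.1 Some preliminaries

Write $\|f\|_{2,p}^2=\int f^2p$, $P(B)=\int_Bp$ and $N=\min(n,m)$. The samples $x_1,\dots,x_n\sim p$ and $x'_1,\dots,x'_m\sim q$ are i.i.d. and independent of each other.

Let $k$ be a continuous positive definite kernel with $\kappa=\sup_xk(x,x)<\infty$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), and put $e_x=k(x,\cdot)$. Norms and inner products without a subscript refer to $\mathcal H$. Define
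$$T=\int e_x\otimes e_x\,p(x)\,dx,\qquad \hat T=\frac1n\sum_{i=1}^ne_{x_i}\otimes e_{x_i},$$
$$b=\int e_x\,q(x)\,dx,\qquad \hat b=\frac1m\sum_{j=1}^me_{x_j'}.$$
Then $\langle f,Tf\rangle=\|f\|_{2,p}^2$ and $\langle f,b\rangle=\int frp$.

### 3.2 The FIRE algorithm

The Type I estimator of [1], with the same kernel in the operator and in the penalty, is
$$f_{\boldsymbol z}=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(\hat Tf-\hat b)(x_i)^2+\lambda\|f\|^2=(\hat T^3+\lambda)^{-1}\hat T^2\hat b. \tag{3}$$
Given $s>0$ and an integer $J\ge0$, we set
$$h=2^{-J},\qquad \mu=h^{2s},\qquad \lambda=\mu^3. \tag{4}$$
Let $k_t(x,y)=(2\pi t)^{-d/2}e^{-|x-y|^2/2t}$. We use two kernels:
$$\text{[Single]:}\quad k=k_t,\ \ t=(1+sJ)h^2,\qquad\qquad \text{[Multi]:}\quad k=\sum_{j=0}^J4^{-js}\,k_{4^{-j}}.$$
Both satisfy $\kappa\le h^{-d}$.

### 3.3 Parameter selection

When $s$ is unknown, split each sample into two halves. Use [Single] on a manifold and [Multi] on $\mathbb R^d$.

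For each trial smoothness in $\{i/\log N:1\le i\le\log^2N\}$, compute (3) on the first halves, with $J$ chosen as in Corollary 2 below. Clip each result to $[0,H]$, for every power of two $H$ with $1\le H\le N$. Among these candidates let $f^{\rm ad}$ minimize
$$\hat{\mathcal L}(f)+\frac{H^2\log^2N}N,\qquad \hat{\mathcal L}(f)=\operatorname{mean}_if(x_i)^2-2\operatorname{mean}_jf(x'_j),$$
where the means run over the second halves. Here $\hat{\mathcal L}$ is the usual least-squares criterion (see [3]).

## 4. Theoretical analysis: bounds and minimax rates

### 4.1 Assumptions

1. The domain $\Omega$ is either $\mathbb R^d$ or a compact smooth $d$-dimensional sub-manifold $\mathcal M\subset\mathbb R^D$ without boundary. In the first case we put $D=d$. Densities are taken with respect to the volume measure.
2. The pair of densities $(p,q)$ belongs to the class $\mathcal P_s$ defined by
$$p\le\Gamma,\qquad q=rp,\qquad \|r\|_{W_2^s(\Omega)}\le\Lambda .$$

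Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\Omega,s,\Gamma,\Lambda$.

### 4.2 Main Theorems

**Theorem 1.** *Let $s>0$ and $(p,q)\in\mathcal P_s$. Define $\gamma$ as follows.*

1. *If $\Omega=\mathcal M$ and the kernel is [Single], then $\gamma=d$.*
2. *If $\Omega=\mathbb R^d$ and the kernel is [Single], then $\gamma=d+s$.*
3. *If $\Omega=\mathbb R^d$ and the kernel is [Multi], then $\gamma=\max(d,s)$.*

*If $nh^{2s+d}\ge1$, then*
$$\mathbb E\|f_{\boldsymbol z}-r\|_{2,p}^2\le C\Big(h^{2s}+\frac1{nh^d}+\frac1{mh^\gamma}\Big). \tag{5}$$
*Moreover, there is an absolute constant $C_0$ such that, if $\tau\ge1$ and $N\mu\ge C_0\kappa(\tau+\log N)$, then with probability at least $1-3e^{-\tau}$,*
$$\|f_{\boldsymbol z}-r\|_{2,p}^2\le C\Big(h^{2s}+\frac\tau{nh^d}+\frac\tau{mh^\gamma}\Big).$$

*Proof.* See Section 5. ∎

Balancing the terms gives the rates. Put
$$\varepsilon_\gamma=\max\big(n^{-\frac{2s}{2s+d}},\ m^{-\frac{2s}{2s+\gamma}}\big). \tag{6}$$

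**Corollary 2.** *Let $J$ be the largest integer with $h^{2s}\ge\varepsilon_\gamma$. In each of the three cases, for all $n,m\ge1$,*
$$\sup_{\mathcal P_s}\mathbb E\|f_{\boldsymbol z}-r\|_{2,p}^2\le C\varepsilon_\gamma .$$

*Proof.* This choice gives $nh^{2s+d}\ge1$, $mh^{2s+\gamma}\ge1$ and $h^{2s}\le4^s\varepsilon_\gamma$. Apply (5). ∎

**Remark 1: the confidence bound.** For this $J$, the condition on $\tau$ holds whenever $C_0(\tau+\log N)\le h^{-d}/\kappa$. The right side grows at least like a power of $N$ for [Multi], and like $(\log N)^{d/2}$ for [Single]. For fixed $\tau$ and large $N$ the condition is therefore automatic, except for [Single] with $d\le2$. There one enlarges $h$ by a constant factor if $d=2$, and by a logarithmic factor if $d=1$. The bound in expectation needs no such change.

The next theorem shows that cases 1 and 3 are optimal. Let $\varepsilon^*=\varepsilon_d$ on $\mathcal M$, and $\varepsilon^*=\varepsilon_{\max(d,s)}$ on $\mathbb R^d$.

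**Theorem 3.** *Let $\Gamma$ and $\Lambda$ exceed constants depending on $\Omega$ and $s$. Then for all $n,m\ge1$,*
$$\inf_{\hat r}\sup_{\mathcal P_s}\mathbb E\|\hat r-r\|_{2,p}^2\asymp\varepsilon^*\asymp
\begin{cases}n^{-\frac{2s}{2s+d}}+m^{-\frac{2s}{2s+d}},&\Omega=\mathcal M,\\[1mm] n^{-\frac{2s}{2s+d}}+m^{-\frac{2s}{2s+d}}+m^{-\frac23},&\Omega=\mathbb R^d,\end{cases}$$
*where the infimum is over all estimators based on the two samples.*

*Proof.* See Appendix B. ∎

**Remark 2.** In all the examples used for the lower bound, $p$ is positive and $q$ is bounded both uniformly and in $W_2^s$. The further assumptions of this kind made in [1] therefore do not improve the rate.

**Theorem 4.** *The estimator of Section 3.3 does not use $s,\Gamma$ or $\Lambda$. For every $s>0$ and all $N\ge N_0(\Omega,s,\Gamma,\Lambda)$,*
$$\sup_{\mathcal P_s}\mathbb E\|f^{\rm ad}-r\|_{2,p}^2\le C\varepsilon^*.$$

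*Proof.* See Appendix C. ∎

Finally, the exponent of $m$ in case 2 reflects a real limitation of a single bandwidth.

**Proposition 5.** *Let $\Omega=\mathbb R^d$, with $\Gamma,\Lambda$ sufficiently large. Let $f=(T^3+\lambda)^{-1}T^2\hat b$ be FIRE with kernel $k_t$ and known $p$. For all $0<t\le1$, $\lambda>0$ and $m\ge2$,*
$$\sup_{\mathcal P_s}\mathbb E\|f-r\|_{2,p}^2\gtrsim(m\log^{d/2}m)^{-\frac{2s}{3s+d}} .$$

*Proof.* See Appendix D. ∎

## 5. Proofs of Theorems

### 5.1 Basics about Sobolev spaces and RKHS

For $s>0$, the trace map from $W_2^{s+(D-d)/2}(\mathbb R^D)$ to $W_2^s(\mathcal M)$ is bounded and onto [16]. Hence $r$ is the trace of a function $F$ whose norm in the former space is $\lesssim1$. If $\Omega=\mathbb R^d$, take $F=r$.

Let $F_0$ be the part of $F$ with frequencies $|\xi|\le1$. For $j\ge1$, let $F_j$ be the part with $2^{j-1}<|\xi|\le2^j$. Then $r=\sum_jF_j$ in $L_2(\Omega)$, and
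$$\|F_j\|_{L_2(\mathbb R^D)}=a_j2^{-j(s+(D-d)/2)},\qquad \sum_ja_j^2\lesssim1. \tag{7}$$

Let $\mathcal D_j$ be the grid of dyadic cubes of side $2^{-j}$ in $\mathbb R^D$. We use the Plancherel–Pólya inequality
$$\sum_{B\in\mathcal D_j}\sup_BF_j^2\lesssim2^{jD}\|F_j\|_{L_2(\mathbb R^D)}^2=a_j^2\,2^{j(d-2s)}. \tag{8}$$
To verify it, write $F_j=F_j*\phi_j$, where $\phi_j=2^{jD}\phi(2^j\cdot)$ for a fixed Schwartz function $\phi$. Then $F_j^2\lesssim F_j^2*|\phi_j|$, and $\sum_B\sup_{x\in B}|\phi_j(x-y)|\lesssim2^{jD}$ for every $y$.

By (8), every measure $\rho$ on $\mathbb R^D$ satisfies
$$\|F_j\|_{L_2(\rho)}^2\lesssim2^{j(d-2s)}\sup_{B\in\mathcal D_j}\rho(B). \tag{9}$$
The volume measure of $\Omega$ gives every cube of side $2^{-j}$ mass $\lesssim2^{-jd}$. With $r_J=\sum_{j\le J}F_j$, it follows that
$$\|F_j\|_{2,p}\lesssim2^{-js},\qquad\|r-r_J\|_{2,p}\lesssim h^s. \tag{10}$$

Let $\mathcal H_t$ be the RKHS of $k_t$ on $\Omega$. On $\mathbb R^D$, convolution with $k_t$ has multiplier $(2\pi t)^{(D-d)/2}e^{-t|\xi|^2/2}$, and restriction does not increase an RKHS norm. So if $G\in L_2(\mathbb R^D)$ has frequencies in $|\xi|\le A$, then
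$$\|G\|_{\mathcal H_t}^2\le t^{-(D-d)/2}e^{tA^2/2}\|G\|_{L_2(\mathbb R^D)}^2. \tag{11}$$

### 5.2 Proof of Theorem 1

Define the approximation error
$$\mathcal A=\min_{g\in\mathcal H}\ \|g-r\|_{2,p}^2+\mu\|g\|^2,$$
and put
$$\ell(x)=\langle e_x,(T+\mu)^{-1}e_x\rangle\le\frac\kappa\mu,\qquad d\nu=\ell\,p\,dx,\qquad V_i=\int r^i\,d\nu\quad(i=1,2).$$
Lemma 6 shows that $\mathcal A\lesssim h^{2s}$. Lemma 7 bounds the error of $f_{\boldsymbol z}$ in terms of $\mathcal A,V_1,V_2$. Its hypothesis $n\mu\ge\kappa$ follows from $nh^{2s+d}\ge1$. Lemma 8 shows that $V_2\lesssim h^{-d}$ and $V_1\lesssim h^{-\gamma}$. Substituting these bounds into Lemma 7 gives both claims. ∎

#### 5.2.1 Bound for Approximation Error

**Lemma 6.** *In all three cases, $\mathcal A\lesssim h^{2s}$.*

*Proof.* It suffices to find $g$ with $\|g\|\lesssim1$ and $\|g-r\|_{2,p}\lesssim h^s$.

For [Multi], take $g=r_J$. The rule for the norm of a sum of kernels and (11) give
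$$\|r_J\|^2\le\sum_{j\le J}4^{js}\|F_j\|_{\mathcal H_{4^{-j}}}^2\le e^{1/2}\sum_ja_j^2\lesssim1.$$

For [Single] and $j\le J$, we have $J2^{j-J}\le j+1$. Hence $t4^j\le1+s(j+1)$ and $e^{t4^j/2}\lesssim2^{js}$. By (7) and (11),
$$\|F_j\|^2\lesssim(t4^j)^{-(D-d)/2}\,2^{-js}.$$
If $\Omega=\mathbb R^d$, these norms are summable and $g=r_J$ works again.

Now let $\Omega=\mathcal M$. Put $\delta=\sqrt t\ge h$ and $G=\sum_{j:\,2^j\delta<1}F_j$. The last display gives $\|r_J-G\|\lesssim1$. If $\delta\ge1$ then $G=0$ and we are done. Otherwise we localize $G$ near $\mathcal M$ with a band-limited cutoff.

Fix a radial Schwartz function $\psi\ge0$ on $\mathbb R^D$ with frequencies in the unit ball. Normalize it to have integral $1$ over each $d$-dimensional linear subspace. Let
$$w(x)=\delta^{-d}\int_{\mathcal M}\psi\Big(\frac{x-y}\delta\Big)dy .$$
Then $0\le w\lesssim1$ on $\mathbb R^D$, and $w$ has frequencies in $|\xi|\le1/\delta$.

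We also have $|w-1|\lesssim\delta$ on $\mathcal M$. Indeed, in a neighborhood of fixed size of $x\in\mathcal M$, the manifold is a graph $x+u+y(u)$ over the tangent space. Here $y(u)\perp u$, $|y(u)|\lesssim|u|^2$, and the volume element is $1+O(|u|^2)$. After the substitution $u=\delta v$, the integrand differs from $\psi(v)$ by $O(\delta(1+|v|)^{-d-1})$. The parts of the manifold and of the tangent space outside this neighborhood contribute $O(\delta)$, by rapid decay.

Set $K=\lceil2s\rceil+d$ and $\chi=1-(1-w)^K$. On $\mathcal M$ we have $|1-\chi|\lesssim\delta^K\lesssim h^s$. On $\mathbb R^D$ we have $\chi^2\lesssim w$. The function $\chi G$ has frequencies in $|\xi|\le(K+1)/\delta$, so (11) gives
$$\|\chi G\|^2\lesssim\int_{\mathbb R^D}G^2\,\delta^{d-D}w\,dx .$$
The measure $\delta^{d-D}w\,dx$ is the convolution of the volume measure of $\mathcal M$ with $\delta^{-D}\psi(\cdot/\delta)$. It therefore gives each cube of $\mathcal D_j$ mass $\lesssim2^{-jd}$. By (9), $\|\chi G\|\lesssim\sum_j2^{-js}\lesssim1$.

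Take $g=r_J-G+\chi G$. Then $\|g\|\lesssim1$, and by (10),
$$\|g-r\|_{2,p}\le\|r_J-r\|_{2,p}+\|(1-\chi)G\|_{2,p}\lesssim h^s.\qquad∎$$

#### 5.2.2 Bound for Sampling Error

The next lemma holds for any kernel as in Section 3.1, any $\mu>0$ with $\lambda=\mu^3$, and any ratio $r\in L_{2,p}$. Its constants are absolute.

**Lemma 7.** *(a) If $n\mu\ge\kappa$, then*
$$\mathbb E\|f_{\boldsymbol z}-r\|_{2,p}^2\le C\Big(\mathcal A+\frac{V_2}n+\frac{V_1}m\Big).$$
*(b) If $\tau\ge1$ and $N\mu\ge C_0\kappa(\tau+\log N)$, then with probability at least $1-3e^{-\tau}$,*
$$\|f_{\boldsymbol z}-r\|_{2,p}^2\le C\Big(\mathcal A+\frac{\tau V_2}n+\frac{\tau(V_1+1)}m\Big).$$

*Proof.* The minimum defining $\mathcal A$ is attained at $g=(T+\mu)^{-1}b$. Since $\ell\le\kappa/\mu$,
$$W:=\int g^2d\nu\le2V_2+2(\kappa/\mu)\mathcal A. \tag{12}$$
We work in the complexification of $\mathcal H$. By (2), it suffices to bound $\|\hat f-g\|_{2,p}$ for
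$$\hat f=(\hat T+\zeta)^{-1}\hat b,\qquad\zeta=\omega\mu,\quad\omega^3=1.$$
Note that $|\sigma+\zeta|\ge(\sigma+\mu)/2$ for $\sigma\ge0$, and that $|\mu-\zeta|^2\le3\mu^2$.

**(a)** Draw one more independent point $x_0\sim p$, and set
$$\tilde T=\hat T+\tfrac1ne_{x_0}\otimes e_{x_0},\qquad\hat R=(\hat T+\mu)^{-1},\qquad\tilde R=(\tilde T+\mu)^{-1}\preceq\hat R.$$
Let $\hat\ell(x)=\langle e_x,\hat Re_x\rangle$, so that $\hat\ell\le\kappa/\mu\le n$. The resolvent identity gives
$$(\hat T+\zeta)^{-1}v=(\tilde T+\zeta)^{-1}v+\tfrac1n\big[(\tilde T+\zeta)^{-1}v\big](x_0)\,(\hat T+\zeta)^{-1}e_{x_0}. \tag{13}$$
If a random element $u$ is symmetric in $x_0,\dots,x_n$, then $\mathbb E|u(x_0)|^2=\frac n{n+1}\mathbb E\langle u,\tilde Tu\rangle$. Hence, for symmetric $v$,
$$\mathbb E|(\tilde Rv)(x_0)|^2\le\mathbb E\langle v,\tilde Rv\rangle,\qquad\mathbb E\big|[(\tilde T+\zeta)^{-1}v](x_0)\big|^2\le4\,\mathbb E\langle v,\tilde Rv\rangle. \tag{14}$$

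*Step 1: $\mathbb E\hat\ell(x)\le5\ell(x)$ for every $x$.* Let $X=\mathbb E\hat\ell(x)$. By (13) with $\zeta=\mu$,
$$(\hat Re_x)(x_0)=\big(1+\hat\ell(x_0)/n\big)(\tilde Re_x)(x_0).$$
So (14) gives $\mathbb E\|\hat Re_x\|_{2,p}^2\le4X$. Also $\mu\,\mathbb E\|\hat Re_x\|^2\le X$. By Cauchy–Schwarz,
$$X^2\le\ell(x)\,\mathbb E\langle\hat Re_x,(T+\mu)\hat Re_x\rangle\le5\ell(x)X.$$

*Step 2: fluctuation of the sample from $p$.* Let $\eta_i=Tg-g(x_i)e_{x_i}$. These vectors are independent and centered. Put
$$S=\frac1n\sum_{i=0}^n\eta_i,\qquad Y=\mathbb E\langle S,\tilde RS\rangle,\qquad Z=\frac1n\mathbb E\langle\eta_0,\hat R\eta_0\rangle .$$
Since $\hat R$ is independent of $x_0$, Step 1 gives
$$nZ+\mathbb E\langle Tg,\hat RTg\rangle=\mathbb E\big[g(x_0)^2\hat\ell(x_0)\big]\le5W. \tag{15}$$
By symmetry and (13),
$$\frac n{n+1}Y=\mathbb E\langle\eta_0,\tilde RS\rangle=\mathbb E\langle\eta_0,\hat RS\rangle-\frac1n\mathbb E\big[(\tilde RS)(x_0)\,\langle\eta_0,\hat Re_{x_0}\rangle\big].$$
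The first term on the right equals $Z$. The second has absolute value at most $\sqrt{YZ}$, by (14) and the inequality $\langle\eta_0,\hat Re_{x_0}\rangle^2\le n\langle\eta_0,\hat R\eta_0\rangle$. Thus $Y\le2Z+2\sqrt{YZ}$, and so $Y\le8Z\le40W/n$.

*Step 3: conclusion.* Let $\tilde f=(\tilde T+\zeta)^{-1}\hat b$. Since $b=(T+\mu)g$, we have $\tilde f-g=(\tilde T+\zeta)^{-1}v$, where
$$v=(\hat b-b)+S-\tfrac1nTg+(\mu-\zeta)g$$
is symmetric in $x_0,\dots,x_n$. For the four summands, the expected value of $\langle\cdot,\tilde R\,\cdot\rangle$ is at most
$$5V_1/m,\qquad40W/n,\qquad5W/n^2,\qquad3\mathcal A,$$
respectively. The first bound uses $\tilde R\preceq\hat R$, the independence of the samples and Step 1. The others use Step 2, (15) and $\tilde R\preceq1/\mu$. By (14),
$$\mathbb E|(\tilde f-g)(x_0)|^2\le C(\mathcal A+W/n+V_1/m).$$

By (13), $\hat f(x_0)=(1+\alpha)\tilde f(x_0)$ with $|\alpha|\le2\hat\ell(x_0)/n\le2$. Therefore
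$$\mathbb E\|\hat f-g\|_{2,p}^2=\mathbb E\big|(1+\alpha)(\tilde f-g)(x_0)+\alpha g(x_0)\big|^2 .$$
Since $|\alpha|^2\le4\hat\ell(x_0)/n$, (15) gives $\mathbb E|\alpha g(x_0)|^2\le20W/n$. Now (12) proves (a).

**(b)** We use two forms of Bernstein's inequality.

- **(B1)** [17] Take $n$ i.i.d. vectors in a Hilbert space, with norm at most $M$ and second moment at most $\sigma^2$, and let $\tau\ge1$. With probability at least $1-e^{-\tau}$, the squared distance from their mean to its expectation is at most $C(\sigma^2\tau/n+M^2\tau^2/n^2)$.
- **(B2)** [18, 19] Let $X_i$ be independent centered self-adjoint Hilbert–Schmidt operators of norm at most $\rho$. Suppose that $\sum\mathbb EX_i^2$ has norm at most $\rho$ and trace at most $\rho M$, with $M\ge1$. Then $\mathbb P(\|\sum X_i\|>1/2)\le CMe^{-c/\rho}$.

Let $U=(T+\mu)^{-1/2}$, $X_i=\frac1nU(e_{x_i}\otimes e_{x_i}-T)U$ and $\rho=\kappa/(n\mu)$. Then $\|X_i\|\le\rho$ and $\sum\mathbb EX_i^2\preceq\rho\,UTU$. Also $\operatorname{tr}UTU\le\kappa/\mu\le N$. For $C_0$ large, (B2) gives $T+\mu\preceq2(\hat T+\mu)$ with probability at least $1-e^{-\tau}$.

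We have $\hat f-g=(\hat T+\zeta)^{-1}[(\hat b-b)+(T-\hat T)g+(\mu-\zeta)g]$. On the event above, this implies
$$\|\hat f-g\|_{2,p}\le4\Big(\|U(\hat b-b)\|+\|U(T-\hat T)g\|+\sqrt{3\mathcal A}\Big).$$
Apply (B1) to the vectors $Ue_{x'_j}$, with $\sigma^2=V_1$ and $M^2=\kappa/\mu$. Apply it also to the vectors $g(x_i)Ue_{x_i}$, with $\sigma^2=W$ and $M^2=(\kappa/\mu)^2\mathcal A$; this uses $g(x)^2\le\kappa\|g\|^2\le\kappa\mathcal A/\mu$. The claim follows from (12) and $\tau\kappa/\mu\le N$. ∎

It remains to bound the two weighted integrals.

**Lemma 8.** *In all three cases of Theorem 1, $V_2\lesssim h^{-d}$ and $V_1\lesssim h^{-\gamma}$.*

*Proof.* See Appendix A. ∎

## Appendix A. Proof for Lemma 8

**Localization.** Suppose that $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ on a set $B$. Suppose also that every $\Phi(x)$, $x\in B$, lies within squared distance $\Delta$ of a fixed subspace of dimension $M$. Then
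$$\nu(B)\le M+\Delta P(B)/\mu. \tag{16}$$
To see this, let $T_B=\int_Be_x\otimes e_x\,p\preceq T$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Then
$$\nu(B)=\operatorname{tr}T_B(T+\mu)^{-1}\le\operatorname{tr}T_B(T_B+\mu)^{-1}\le M+\mu^{-1}\sum_{i>M}\sigma_i.$$
The operator $\int_B\Phi\otimes\Phi\,p$ has the same nonzero eigenvalues as $T_B$, because both share them with the integral operator of $k$ on $L_2(B,p)$. Ky Fan's principle gives $\sum_{i>M}\sigma_i\le\Delta P(B)$, which proves (16).

We now show that, for both kernels,
$$\nu(B)\lesssim h^{-d}\,2^{-jd}(j+1)^d\qquad(B\in\mathcal D_j,\ j\le J). \tag{17}$$
As before, $K=\lceil2s\rceil+d$.

**Proof of (17) for [Single].** Let $L=J+1$, so that $t\asymp h^2L$. Consider the part of $\Omega$ in a ball of radius $hL$ centered at a point of $\Omega$. Place the origin at that point, and write $x=(u,y)$ in tangential and normal coordinates. On $\mathbb R^d$ there is no $y$, and on $\mathcal M$ we have $|y|\lesssim|x|^2$. Hence
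$$|u|^2/t\le C_1L,\qquad|y|^2/t\lesssim h^2L^3\lesssim h.$$
Expanding the exponential gives the feature map
$$\Phi(x)=\sqrt\kappa\,e^{-|x|^2/2t}\Big(\frac{u^\alpha y^\beta}{\sqrt{t^{|\alpha|+|\beta|}\,\alpha!\,\beta!}}\Big)_{\alpha,\beta},$$
indexed by multi-indices. Keep the coordinates with $|\alpha|<C_2L$ and $|\beta|<K$. Their number is $\lesssim L^d$.

Let $\pi,\pi'$ be Poisson variables with means $|u|^2/t$ and $|y|^2/t$. For $C_2$ large, the discarded coordinates have squared norm at most
$$\kappa\big[\mathbb P(\pi\ge C_2L)+\mathbb P(\pi'\ge K)\big]\le\kappa\big[e^{(e-1)C_1L-C_2L}+(|y|^2/t)^K\big]\lesssim\kappa h^{2s+d}\le\mu .$$
By (16), the ball has $\nu$-measure $\lesssim L^d$.

For $B\in\mathcal D_j$, the set $B\cap\Omega$ is covered by $\lesssim\max(1,2^{-j}/(hL))^d$ such balls. Thus $\nu(B)\lesssim h^{-d}\max(hL,2^{-j})^d$. Since $hL\le(j+1)2^{-j}$, (17) follows.

**Proof of (17) for [Multi].** Let $\Phi_0$ be the canonical feature map of $k_1$. Its derivatives of every order are bounded. A feature map of $k$ is
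$$\Phi(x)=\big(2^{l(d/2-s)}\Phi_0(2^lx)\big)_{0\le l\le J}.$$
On a cube of $\mathcal D_i$, for any $i\ge0$, replace the components with $l\le i$ by their Taylor polynomials of degree $K-1$, and replace the others by zero. The resulting polynomial map takes values in a subspace of dimension $\lesssim1$. Its squared error is at most
$$\Delta_i=C\sum_{l\le J}2^{l(d-2s)}\min\big(1,4^{K(l-i)}\big). \tag{18}$$
In particular $\Delta_J\lesssim h^{2s-d}$. Each $B\in\mathcal D_J$ has $P(B)\le\Gamma h^d$, so $\nu(B)\lesssim1$ by (16). Summing over subcubes gives (17).

**The bound on $V_2$.** By (9) and (17),
$$\|r_J\|_{L_2(\nu)}\lesssim h^{-d/2}\sum_j(j+1)^{d/2}2^{-js}\lesssim h^{-d/2}.$$
By (10), $\|r-r_J\|_{L_2(\nu)}^2\lesssim(\kappa/\mu)h^{2s}\le h^{-d}$. Hence $V_2\lesssim h^{-d}$.

**The bound on $V_1$ in cases 1 and 2.** We have $V_1^2\le V_2\,\nu(\Omega)$. In case 1, (17) with $j=0$ gives $\nu(\mathcal M)\lesssim h^{-d}$. In case 2, $\nu(\mathbb R^d)\le\kappa/\mu\le h^{-d-2s}$. Both give the claimed bound.

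**The bound on $V_1$ in case 3.** Here $\gamma=\max(d,s)$. For $l\le J$,
$$\mu^{-1}2^{l(d-2s)}=2^{ld}4^{s(J-l)}\le2^{ld}4^{\gamma(J-l)}\le h^{-2\gamma}2^{-ld}.$$
So (18) gives $\Delta_i/\mu\lesssim h^{-2\gamma}2^{-id}$ for every $i\ge0$.

Fix $B\in\mathcal D_j$ and put $u_B=P(B)h^{-2\gamma}2^{-jd}$. Applying (16) to the subcubes of $B$ in $\mathcal D_{j+i}$ gives $\nu(B)\lesssim2^{id}+u_B2^{-id}$. Optimizing over $i\ge0$ gives $\nu(B)\lesssim1+\sqrt{u_B}$. Treating $u_B\le1$ and $u_B>1$ separately, we get $\nu(B)^2\lesssim\nu(B)+u_B$. Therefore
$$\sum_{B\in\mathcal D_j}\nu(B)^2\lesssim\kappa h^{-2s}+h^{-2\gamma}2^{-jd}.$$
By Cauchy–Schwarz and (8),
$$\int|F_j|\,d\nu\lesssim a_j2^{j(d/2-s)}\sqrt\kappa\,h^{-s}+2^{-js}h^{-\gamma}.$$
Since $\kappa\asymp\sum_{j\le J}2^{j(d-2s)}$, we have $\sum_{j\le J}a_j2^{j(d/2-s)}\lesssim\sqrt\kappa$. Also
$$\int|r-r_J|\,d\nu\le(\kappa/\mu)\|r-r_J\|_{2,p}\lesssim\kappa h^{-s}.$$
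Thus $V_1\lesssim\kappa h^{-s}+h^{-\gamma}$. Finally,
$$\kappa h^{-s}\le\sum_{l\le J}2^{l(d-s)}2^{(J-l)s}\le h^{-\gamma}\sum_{l\le J}2^{l(d-s-\gamma)}\lesssim h^{-\gamma}.\qquad∎$$

## Appendix B. Proof for Theorem 3

The upper bound is Corollary 2. For the lower bound we use the following consequence of Assouad's lemma [20, Theorem 2.12].

Let $(p_\theta,q_\theta)\in\mathcal P_s$ be indexed by $\theta\in\{\pm1\}^M$, and let $B_1,\dots,B_M$ be disjoint sets on which every $p_\theta$ is at least $\underline p$. Assume that:

- on $B_i$ the ratio depends only on $\theta_i$, and its two versions are at squared $L_2(B_i)$ distance at least $\Delta$;
- changing one sign moves the law of the data by at most $1$ in squared Hellinger distance.

Then the minimax risk is at least an absolute constant times $M\underline p\Delta$.

Fix a positive smooth density $p_0$, bounded together with each of its derivatives, which is constant on a small coordinate patch $O$. Fix a smooth compactly supported $r_0\ge0$ with $r_0=1$ on $O$ and $\int r_0p_0=1$.

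**The two classical terms.** For small $h$, choose $M\asymp h^{-d}$ smooth functions $\phi_i$ with disjoint supports in $O$, such that
$$|\phi_i|\le1,\qquad\int\phi_i=0,\qquad\int\phi_i^2\asymp h^d,$$
and with derivatives of order $l$ of size $O(h^{-l})$. On $\mathcal M$ one can use rescaled mean-zero bumps in a chart, divided by the volume density. Put $w_\theta=ch^s\sum_i\theta_i\phi_i$, with $c\le1/2$ small. Consider the two families
$$(p,q)=\big(p_0,\ r_0p_0(1+w_\theta)\big),\qquad h\asymp m^{-1/(2s+d)},$$
$$(p,q)=\big(p_0(1+w_\theta),\ r_0p_0\big),\qquad h\asymp n^{-1/(2s+d)}.$$
The ratios are $r_0+w_\theta$ and $r_0-w_\theta/(1+w_\theta)$. Both perturbations have $W_2^l$ norm $O(h^{s-l})$ for each integer $l\ge0$. By interpolation they are bounded in $W_2^s$.

In each family only one sample depends on $\theta$. A sign change costs $O(c^2h^{2s+d})$ in squared Hellinger distance per point of that sample, so the Hellinger condition holds for small $c$. Since $\underline p\asymp1$ and $\Delta\asymp h^{2s+d}$, the risk is $\gtrsim h^{2s}$. This gives both terms.

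**The tail term on $\mathbb R^d$.** Let $A\ge1$ be an integer and $M=A^d$. Fix a smooth compactly supported $\beta$ with $0\le\beta\le1$ and $\beta=1$ on $[0,1]^d$. Put $\beta_A(x)=\beta((x-x_A)/A)$. Take $x_A$ so far away that $\beta_Ar_0=0$ and $\int\beta_Ap_0\le1/2$.

Divide $Q=x_A+[0,A]^d$ into $M$ unit cubes. In the $i$th cube place a translate $\phi_i$ of a fixed nonzero smooth bump with mean zero and $|\phi_i|\le1$. Define
$$p=c_1(1-\beta_A)p_0+\frac{\beta_A}{2M\int\beta},\qquad r_\theta=c_2r_0+M^{-1/2}\Big(\beta_A+c\sum_i\theta_i\phi_i\Big). \tag{19}$$
Here $c_1\in[\frac12,1]$ and $c_2\in[0,2]$ are chosen so that $\int p=\int r_\theta p=1$. Since $p$ is constant on $Q$, the number $c_2$ does not depend on $\theta$.

The second part of $r_\theta$ and each of its derivatives is $O(M^{-1/2})$, on a support of volume $O(M)$. Hence these pairs lie in $\mathcal P_s$ for every $A$.

On $Q$ we have $p\asymp M^{-1}$ and $q_\theta\asymp M^{-3/2}$. A sign change therefore costs $O(c^2mM^{-3/2})$ in squared Hellinger distance. This is at most $1$ if $A=\lceil m^{2/(3d)}\rceil$ and $c$ is small. Since $\underline p\asymp\Delta\asymp M^{-1}$, the risk is $\gtrsim M^{-1}\asymp m^{-2/3}$. ∎

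## Appendix C. Proof for Theorem 4

Write $\rho_f=\|f-r\|_{2,p}$. For a candidate $f$ with clipping level $H$, write $\operatorname{pen}(f)=H^2\log^2N/N$.

**A good candidate.** For large $N$ the grid contains a value $s'\ge s/2$ with $s-1/\log N\le s'\le s$. The bounds in Lemmas 6 and 8 depend on $r$ only through $\sum a_j^2$, which does not increase when $s$ is replaced by $s'$. Their constants are bounded for $s'\in[s/2,s]$.

Let $h=2^{-J}$ be the scale chosen for $s'$. The exponents in (6) for $s'$ are at least $s'/s$ times those for $s$, and $\varepsilon^*\ge1/N$. So the unclipped estimator has risk
$$\lesssim h^{2s'}\lesssim(\varepsilon^*)^{s'/s}\le e^{1/s}\varepsilon^*.$$

Let $H$ be the least power of two with $H\ge\max(1,\|r_J\|_\infty)$. By (8),
$$H^2\lesssim(J+1)^2h^{-d+\min(d,2s')}.$$
We have $Nh^{2s'+d}\ge1$, and $h\lesssim N^{-c}$ for some $c>0$. It follows that $H^2\log^2N/N\lesssim h^{2s'}$. In particular $H\le N$ for large $N$.

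Clipping to $[0,H]$ increases the pointwise error by at most $(r-H)_+\le|r-r_J|$. By (10), the resulting candidate $f_*$ satisfies
$$\mathbb E\rho_{f_*}^2+\operatorname{pen}(f_*)\lesssim\varepsilon^*.$$

**Selection.** Condition on the first halves. Let $f$ be any candidate, and now let $H$ be the larger of the clipping levels of $f$ and $f_*$. Put $\rho=\rho_f+\rho_{f_*}$. Then $\int(f^2-f_*^2)^2p\le4H^2\rho^2$. Although $r$ may be unbounded, we also have
$$\int(f-f_*)^2q=\int(f-f_*)^2f_*\,p+\int(f-f_*)^2(r-f_*)\,p\le2H\rho^2 .$$

The difference $\hat{\mathcal L}(f)-\hat{\mathcal L}(f_*)$ has mean $\rho_f^2-\rho_{f_*}^2$. For large $N$ there are at most $N$ candidates. Apply (B1) with $\tau=4\log N$ and take a union bound. With probability at least $1-2N^{-3}$, each difference is within
$$CH\rho\sqrt{\frac{\log N}N}+CH^2\frac{\log N}N\le\frac{\rho_f^2+\rho_{f_*}^2}2+\operatorname{pen}(f)+\operatorname{pen}(f_*)$$
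of its mean, provided $N$ is large. On this event, the definition of $f^{\rm ad}$ gives
$$\rho_{f^{\rm ad}}^2\le3\rho_{f_*}^2+4\operatorname{pen}(f_*).$$
Every candidate has loss $\lesssim N^2$, so the complementary event contributes $O(1/N)$ to the risk. Taking expectations finishes the proof. ∎

## Appendix D. Proof for Proposition 5

Let $\varepsilon$ denote the supremum of the risk. We may assume that it is below a small constant. Put $\mu=\lambda^{1/3}$ and $\varphi(\sigma)=\sigma^3/(\sigma^3+\mu^3)$, and let $\mathcal K$ be the integral operator of $k_t$ on $L_{2,p}$. Then $\mathbb Ef=\varphi(\mathcal K)r$.

Suppose that $w$ is the difference of two admissible ratios for the same $p$. Then $\|w-\varphi(\mathcal K)w\|_{2,p}\le2\sqrt\varepsilon$. Since $\varphi(\sigma)^2\le\sigma/\mu$,
$$\langle w,\mathcal Kw\rangle_{2,p}\le\tfrac\mu4\|w\|_{2,p}^2\quad\Longrightarrow\quad\varepsilon\ge\tfrac1{16}\|w\|_{2,p}^2. \tag{20}$$

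**The parameter $\mu$ must be small.** Use (19), with $M$ the least $d$th power that is at least $4/\mu$, and take $w=r_\theta-r_{-\theta}$. Then
$$\langle w,\mathcal Kw\rangle_{2,p}\le\int(wp)^2\le\|w\|_{2,p}^2/M,\qquad\|w\|_{2,p}^2\asymp1/M.$$
By (20), $\min(1,\mu)\lesssim\varepsilon$. Hence $\mu\lesssim\varepsilon$ and $M\asymp1/\mu$.

**The bandwidth must be small.** Let $p$ be the standard Gaussian density. For $u\ge1$ the ratios
$$r_\pm(x)=\frac{p(x)}{\int p^2}\big(1\pm u^{-s}\sin(ux^{(1)})\big)$$
are admissible, where $x^{(1)}$ is the first coordinate. Their difference $w$ has $\|w\|_{2,p}^2\asymp u^{-2s}$. The Fourier transform of $wp$ consists of two Gaussians of fixed width, centered at distance $u$ from the origin. Since $t\le1$, this gives $\langle w,\mathcal Kw\rangle_{2,p}\lesssim u^{-2s}e^{-ctu^2}$. Taking $u^2=C\log(1/\mu)/t$ in (20) yields
$$t\lesssim\varepsilon^{1/s}\log(1/\mu).$$

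**The variance is then large.** Return to (19) with $M\asymp1/\mu$. The cube $Q$ contains $\gtrsim Mt^{-d/2}$ disjoint cubes of side $\sqrt t$. Let $v_i$ be their indicators, normalized in $L_{2,p}$. Then $\langle v_i,\mathcal Kv_i\rangle_{2,p}\asymp\mu$. Since $p\le p_0+1/M$, we also have $\|\mathcal Kv_i\|_{2,p}^2\le2/M^2$ once $x_A$ is far enough away.

By the Paley–Zygmund inequality, the spectral measure of $\mathcal K$ at $v_i$ puts mass $\gtrsim1$ on $[c\mu,\infty)$. Hence $\|\varphi(\mathcal K)v_i\|_{2,p}\gtrsim1$.

Let $\Psi$ be the kernel of $\varphi(\mathcal K)$, so that $f=\frac1m\sum_j\Psi(x_j',\cdot)$. By Bessel's inequality,
$$\mathbb E\|\Psi(x_1',\cdot)\|_{2,p}^2\ge\inf_Qr_\theta\cdot\sum_i\|\varphi(\mathcal K)v_i\|_{2,p}^2\gtrsim\mu^{-1/2}t^{-d/2}.$$
The mean of $\Psi(x_1',\cdot)$ has squared norm at most $\Gamma\Lambda^2$, which is negligible because $\mu$ is small. Combining the three steps,
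$$m\varepsilon\gtrsim\mu^{-1/2}t^{-d/2}\gtrsim\varepsilon^{-\frac d{2s}}\,\mu^{-\frac12}\log^{-\frac d2}(1/\mu)\gtrsim\varepsilon^{-\frac d{2s}-\frac12}\log^{-\frac d2}(1/\varepsilon).$$
Solving for $\varepsilon$ gives the claim. ∎
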